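# Fairness at the Edge of the Cube: The Complexity of Robust Power-Mean Reviewer Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reviewer assignment can be protected against errors in affinity scores by maximizing its worst-case welfare over an uncertainty set. Cousins, Payan, and Zick do this for utilitarian welfare, and they expect the approach to fail for power-mean welfare. We determine how far it extends for fractional assignments, each fixed exponent $q<1$, and ellipsoidal uncertainty with scores in $[a,1]$, where $a>0$.

Over general truncated ellipsoids, their utilitarian algorithm already has the best polynomial-time approximation factor, unless P = NP. For Nash welfare, that factor is Specht's ratio. Axis-aligned truncated ellipsoids instead admit a fully polynomial approximation scheme. For any ellipsoid that needs no truncation, we give a randomized $(1+\varepsilon)$-approximation in time $2^{\tilde O(1/\sqrt\varepsilon)}$ times a polynomial. The exponent $1/2$ is optimal under a hardness hypothesis for the tensor spectral norm, which follows from the conjectured hardness of tensor PCA.

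## 1 Introduction

Large conferences match reviewers to papers using estimated affinity scores. When the estimates are wrong, the damage need not be spread evenly. A text model may misread an entire subject area, leaving that area with poor reviews while the conference average barely moves. Organizers therefore have reason to seek assignments that are both robust and fair.

Cousins, Payan, and Zick [7] address robustness through Reviewer Assignment under Uncertainty (RAU), which maximizes the worst-case total score over an uncertainty set. Their main uncertainty sets are ellipsoids, truncated to the cube of valid scores. Their algorithm, RRA, optimizes a fractional assignment against an adversary and then rounds it at random.

The usual way to add fairness is to replace the total score with a power mean of group utilities, such as Nash welfare. The objective stays concave in the assignment, but the adversary must now *minimize* a concave function. Section 6 of [7] suggests that the adversarial setting probably rules out power means. We show that this depends on the geometry of the uncertainty set, and we quantify the obstruction where it exists.

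### 1.1 Our Contributions

We fix an exponent $q<1$ and study fractional assignments with scores in $[a,1]$, where $a>0$.

For general truncated ellipsoids, the suggestion holds in a sharp form. The utilitarian solution carries a simple power-mean guarantee (Proposition 1). We prove that any constant improvement on it is NP-hard, at every welfare level (Theorem 4). Thus RRA, which ignores fairness, has the optimal approximation factor for every such power mean, unless P = NP (Corollary 5).

For axis-aligned truncated ellipsoids, the shape used in the experiments of [7], the suggestion fails. These sets admit a fully polynomial-time approximation scheme, or FPTAS (Theorem 3).

Our main technical results concern arbitrary ellipsoids inside the cube. We give a randomized scheme whose running time depends on the accuracy as $2^{\tilde O(1/\sqrt\varepsilon)}$ (Theorem 7). Any smaller exponent would approximate the spectral norm of $N\times N\times N$ tensors within a factor of 2 in time $2^{N^{1-\Omega(1)}}$ (Theorem 6). The scheme rests on a new algorithm for maximizing cubic polynomials over the ball (Theorem 8).

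Both lower bounds apply to *finding* an assignment, even when the algorithm need not report its welfare. Proofs appear in Appendix A.

### 1.2 Related Work

The closest work is by Lobo et al. [14]. They solve robust utilitarian problems, and they treat group-egalitarian and other monotone objectives when the uncertainty set is a product over groups. For coupled sets they propose subgradient ascent, which presupposes a solver for the adversary's problem.

Minimizing a product of two positive linear functions over a polytope is NP-hard [15], and approximation schemes exist for a fixed number of factors [16]. Our number of groups is unbounded. Brieden [5] shows that norm maximization over polytopes has no constant-factor approximation unless P = NP. Our reduction encodes Label Cover by linear constraints, in the spirit of [6], and uses the pruning argument for membership-comparable sets [18].

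General additive approximation schemes for tensor norms [4, 8] have $\varepsilon^{-2}$ in the exponent. Spectral truncation is used for related problems in [3]. Hsieh et al. [11] approximate cubic forms within a factor $O(\sqrt{N/k})$ in time $2^{O(k)}\mathrm{poly}(N)$. We borrow random guessing from [12] and from the proof of the dual Sudakov inequality [13]. We also grow a subspace until progress stalls, as in core-set arguments [2]. To our knowledge, the reflection argument that yields the exponent $1/2$ is new.

## 2 Power-Mean Reviewer Assignment under Uncertainty

There are $n$ papers and $m$ reviewers. As in [7], the set $\mathcal A\subseteq\{0,1\}^{n\times m}$ contains the assignments that give each paper $p$ exactly $k_p$ reviewers and respect load bounds and conflicts of interest. Its convex hull $\tilde{\mathcal A}$ is the set of *fractional* assignments.

The papers are partitioned into groups $G_1,\dots,G_g$, which may be single papers. Let $K_i=\sum_{p\in G_i}k_p$ and $\pi_i=K_i/\sum_jK_j$. Under a score matrix $S\in[a,1]^{n\times m}$, group $i$ has utility
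$$u_i(A,S)=\frac1{K_i}\sum_{p\in G_i}\sum_rA_{p,r}S_{p,r}\in[a,1].$$
Let $\psi(u)=(u^q-1)/q$, or $\psi(u)=\ln u$ if $q=0$. The power-mean welfare and its worst case over an uncertainty set $\mathcal S$ are
$$W_q(A,S)=\psi^{-1}\Big(\sum_i\pi_i\,\psi(u_i(A,S))\Big),\qquad R_q(A)=\min_{S\in\mathcal S}W_q(A,S).$$
Here $W_0$ is Nash welfare, and $W_1$ is the objective of [7] up to scaling. We write $\mathrm{OPT}_q=\max_{A\in\tilde{\mathcal A}}R_q(A)$. An assignment $A$ is an *$\alpha$-approximation* if $R_q(A)\ge\mathrm{OPT}_q/\alpha$.

An *ellipsoid* is a set $\{\mu+Bx:|x|\le1\}$, where $|\cdot|$ is the Euclidean norm and $B$ may be singular. A *truncated ellipsoid* is its intersection with $[a,1]^{n\times m}$, assumed nonempty.

Throughout, $q<1$ is fixed and hidden constants may depend on it. Our algorithms treat convex programs, eigenvectors, elementary functions, and Gaussian samples as polynomial-time primitives. Our reductions produce rational instances.

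We first record what utilitarian optimization guarantees. Define
$$c_q(v)=\psi^{-1}\Big(\frac{1-v}{1-a}\,\psi(a)\Big).$$
This is the welfare of a population with mean utility $v$ in which every utility is either $a$ or $1$.

**Proposition 1 (The Utilitarian Guarantee).** *We have $\mathrm{OPT}_q\le\mathrm{OPT}_1$, and every $A\in\tilde{\mathcal A}$ satisfies $R_q(A)\ge c_q(R_1(A))$. If $A'$ is a random rounding with $\mathbb E[A']=A$, then $\mathbb E[W_q(A',S)]\ge c_q(R_1(A))$ for every $S\in\mathcal S$.*

RRA therefore attains $c_q(\mathrm{OPT}_q)$, up to its optimization error. To do better, it suffices to approximate the adversary.

**Lemma 2 (Approximate Adversaries).** *Let $a>0$. Suppose an oracle maps each $A\in\tilde{\mathcal A}$ to some $S\in\mathcal S$ with $W_q(A,S)\le(1+\varepsilon)R_q(A)$. Then a $(1+O(\varepsilon))$-approximation can be found with time and oracle calls polynomial in the input size and $\log(1/\varepsilon)$.*

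## 3 Truncated Ellipsoidal Uncertainty Sets

### 3.1 Axis-Aligned Ellipsoids

When errors are uncorrelated, the groups interact only through a shared error budget. The adversary then faces a knapsack problem.

**Theorem 3 (Power Means under Axis-Aligned Uncertainty).** *Let $a>0$ be part of the input, and let*
$$\mathcal S=\Big\{S\in[a,1]^{n\times m}:\sum_{p,r}(S_{p,r}-\hat S_{p,r})^2/\alpha_{p,r}\le\rho\Big\},\qquad\alpha_{p,r}>0.$$
*A $(1+\varepsilon)$-approximation can be found in time polynomial in the input size and $1/\varepsilon$.*

### 3.2 Correlated Ellipsoids

With correlated errors, the utilitarian guarantee cannot be improved.

**Theorem 4 (Optimality of the Utilitarian Guarantee).** *Fix rationals $0\le a<v<1$, with $a>0$ if $q\le0$, and fix $\eta>0$. Consider instances over truncated ellipsoids in which some integral assignment has $R_q\ge v-\eta$. Unless P = NP, no polynomial-time algorithm always finds $A\in\tilde{\mathcal A}$ with*
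$$R_q(A)\ge c_q(v)+\eta .$$
*This holds with singleton groups, unit demands and loads, and no conflicts of interest. Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm guarantees $\min_S\mathbb E[W_q(A,S)]\ge c_q(v)+\eta$ on these instances.*

For example, when $a=0$ and $0<q<1$, the threshold is $c_q(v)=v^{1/q}$. Maximizing over $v$ in Proposition 1 and Theorem 4 gives the following.

**Corollary 5 (The Approximation Threshold).** *Fix a rational $a\in(0,1)$ and assume P $\ne$ NP. Over truncated ellipsoids, the infimum of the factors achievable in deterministic polynomial time is $\max_{v\in[a,1]}v/c_q(v)$. The fractional solution of RRA approaches this factor.*

With $h=1/a$, the threshold for Nash welfare is Specht's ratio [20],
$$\frac{(h-1)\,h^{1/(h-1)}}{e\ln h}.$$
For the harmonic mean it is the Kantorovich constant $(1+h)^2/(4h)$. Both are unbounded as $a\to0$.

## 4 Ellipsoids Inside the Cube

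The proof of Theorem 4 uses the faces of the cube to express inequalities. We now consider ellipsoids that need no truncation.

### 4.1 Hardness

The spectral norm of a trilinear form $T$ on $\mathbb R^N$ is $\|T\|=\max_{|x|=|y|=|z|=1}T(x,y,z)$.

**Tensor Hypothesis.** *For every $\delta>0$, no randomized algorithm approximates $\|T\|$ within a factor of 2 in time $2^{O(N^{1-\delta})}$ times a polynomial in the input size.*

Such an algorithm would solve the tensor PCA detection problem when the signal is a large constant multiple of the spectral norm of the noise. The tradeoff conjectured to be optimal by Wein, El Alaoui, and Moore [22, Section 2.6] requires time $2^{N^{1-o(1)}}$ in that regime.

**Theorem 6 (Hardness Inside the Cube).** *Consider ellipsoids contained in $[1/4,3/4]^{n\times m}$. The following hold even when $|\mathcal A|=2$.*

1. *Unless P = NP, there is no FPTAS.*
2. *Under the Tensor Hypothesis, for every $\delta>0$, no randomized algorithm finds a $(1+\varepsilon)$-approximation in time $2^{O(\varepsilon^{-1/2+\delta})}$ times a polynomial in the input size.*

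### 4.2 A Matching Algorithm

**Theorem 7 (Approximation Inside the Cube).** *Let $\mathcal S\subseteq[a,1]^{n\times m}$ be an ellipsoid, where $a>0$ is part of the input. A randomized algorithm finds a $(1+\varepsilon)$-approximation with probability at least $2/3$, in time $2^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}$ times a polynomial in the input size.*

The constant in the exponent depends only on $q$. Since $\psi''''<0$, every cubic Taylor polynomial of $\psi$ bounds it from above on all of $(0,\infty)$. Expanding at randomly guessed utilities reduces the adversary's problem to the following one.

**Theorem 8 (Cubic Maximization).** *Let $P(x)=\sum_iw_i(\alpha_it_i+\beta_it_i^2+\gamma_it_i^3)$ be given in this form, where $t_i=\langle b_i,x\rangle$, $w$ is a probability vector, and $|b_i|,|\alpha_i|,|\beta_i|,|\gamma_i|\le1$. With probability at least $2/3$, a randomized algorithm maximizes $P$ over the unit ball to additive error $\varepsilon$, in time $2^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}$ times a polynomial in the input size.*

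The algorithm looks for a point $y$ that is the midpoint of two nearly optimal unit vectors $y\pm z$. The odd terms of $P$ cancel across such a pair. Given $y$ alone, one eigenvector computation therefore finds a nearly optimal point.

The midpoint is improved in rounds, each costing $k^{O(k)}$ guesses. If both $y\pm z$ are within $\tau$ of optimal, then optimality forces the cubic part of $P$ to have Frobenius norm $O(\sqrt\tau)$ in the directions available to $z$. This lets us find a midpoint with error about $\sqrt\tau/k$. The errors converge to about $1/k^2$, so $k\approx\varepsilon^{-1/2}$ suffices.

## 5 Extensions

The deterministic parts of Proposition 1 and Theorem 4 extend beyond power means. Consider any function of the distribution of utilities that

- is monotone and continuous in Wasserstein distance,
- equals $u$ when every utility is $u$, and
- does not increase under mean-preserving spreads.

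Replace $c_q(v)$ with the value of this function on the $\{a,1\}$-valued distribution of mean $v$. That distribution is a mean-preserving spread of every other distribution on $[a,1]$ with mean $v$, which gives the guarantee. The reduction uses only the first two properties. One example is the average utility of the worst-off tenth of the papers. Egalitarian welfare escapes the lower bound because it is not continuous in this sense.

## 6 Conclusion

With positive scores, robust power-mean assignment has an FPTAS under uncorrelated ellipsoidal errors. Correlation raises the cost of accuracy to $2^{\varepsilon^{-1/2+o(1)}}$, under the Tensor Hypothesis. Correlation and truncation together leave no efficient improvement on the utilitarian guarantee, unless P = NP.

Our hard instances use many groups and singular ellipsoids, and we leave the dependence on the condition number open. We also do not know whether the exponent in Theorem 6 follows from the Exponential Time Hypothesis.

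## A Missing Proofs

Appendix A.1 proves the basic guarantees, A.2 the two lower bounds, and A.3 the algorithm for ellipsoids inside the cube.

### A.1 Basic Guarantees

**Proof of Proposition 1.** The concave function $\psi$ lies above its chord on $[a,1]$. Together with Jensen's inequality, this gives
$$c_q(W_1(A,S))\le W_q(A,S)\le W_1(A,S).$$
The first two claims follow because $c_q$ is increasing.

For $q\ne0$, the function $c_q$ is an affine function raised to the power $1/q$, which is either negative or greater than 1. For $q=0$ it is an exponential. Thus $c_q$ is convex, and $\mathbb E[c_q(W_1(A',S))]\ge c_q(W_1(A,S))$. ∎

**Proof of Lemma 2.** Run the central-cut ellipsoid method [9] in the affine hull of $\tilde{\mathcal A}$. At an infeasible center, cut with a violated constraint. At a feasible center $A$, obtain $S_A$ from the oracle and cut with the gradient of the concave function $W_q(\cdot,S_A)$. Every feasible $A'$ removed by this cut satisfies
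$$R_q(A')\le W_q(A',S_A)\le W_q(A,S_A).$$
If the gradient vanishes along the affine hull, this holds for all feasible $A'$, and we stop.

Let $A^*$ be optimal. Since $R_q$ is concave and nonnegative, it is at least $(1-\varepsilon)\mathrm{OPT}_q$ on $(1-\varepsilon)A^*+\varepsilon\tilde{\mathcal A}$. Comparing volumes shows that some point of this set is removed within polynomially many steps. The query $A$ with the largest $W_q(A,S_A)$ therefore has $R_q(A)\ge\frac{1-\varepsilon}{1+\varepsilon}\mathrm{OPT}_q$. ∎

**Proof of Theorem 3.** By Lemma 2, we may fix $A$ and approximate the adversary. Consider the levels $\ell=a(1+\varepsilon)^j\le1+\varepsilon$, for $j=0,1,\dots$. For each group $i$ and level $\ell$, a convex quadratic program gives the least error budget that the rows of $G_i$ need to achieve $u_i\le\ell$.

It remains to choose one level $\ell_i$ per group, with total budget at most $\rho$, so as to minimize the power mean of the levels. Any such choice yields a matrix in $\mathcal S$ whose welfare is at most that mean. Rounding up the utilities of the true minimizer loses a factor of at most $1+\varepsilon$.

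For $q\ne0$, guess the largest term $\pi_i\ell_i^q$ of the best choice and discard larger terms. Round the others to multiples of $\varepsilon/g$ times the guess. For $q=0$, round each $\pi_i\ln\ell_i$ to a multiple of $\varepsilon/g$. There are polynomially many rounded totals, and dynamic programming finds the least budget for each. The best affordable total determines the power mean within a factor $1+O(\varepsilon)$. ∎

### A.2 Lower Bounds

We use the hardness of Label Cover [1, 19]. For every $\beta>0$, there are a constant $L$ and a polynomial-time map from Boolean formulas to left-regular bipartite graphs with a function $\sigma_e:[L]\to[L]$ on each edge. A labeling of the vertices *satisfies* $e$ if $\sigma_e$ maps the left label to the right label. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\beta$ fraction.

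**Proof of Theorem 4.** Both $\psi$ and $\psi^{-1}$ are continuous on the relevant compact intervals. We can therefore choose a small rational $\beta\le1-a$ and a large integer $t$, independent of $n$, with the following property. Changing utilities within $[a,1]$ by at most $\sqrt\beta+\beta+2/t$ on average changes $W_q$ by less than $\eta$.

Given $t$ formulas, form their Label Cover instances $I_1,\dots,I_t$. By taking disjoint copies, we may assume that they share a left vertex set $U$.

*The polytope.* Let $X$ consist of nonnegative numbers $\lambda_0,\dots,\lambda_t$ and $x^i_{s,\ell}$ such that
$$\sum_{i=0}^t\lambda_i=1,\qquad\sum_\ell x^i_{s,\ell}=\lambda_i,\qquad x^i_{s',\ell'}=\sum_{\ell:\,\sigma_e(\ell)=\ell'}x^i_{s,\ell}.$$
The second equation is imposed for every vertex $s$ of $I_i$. The third is imposed for every edge $e=(s,s')$ of $I_i$ and every label $\ell'$.

*The instance.* Let $\theta=(v-a)/(1-a)$ have denominator $D$. The papers are the pairs $p=(s,\omega)\in U\times[D]^L$. Let $\chi_\ell(p)$ indicate that $\omega_\ell\le\theta D$. For a uniformly random paper, these bits are independent of each other and of $s$, and each has mean $\theta$. Put
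$$h_i(p)=\sum_\ell x^i_{s,\ell}\,(\chi_\ell(p)-\theta).$$
There are $n$ reviewers of each type $j\in[t]$. Their score on paper $p$ is
$$v+(1-a)\sum_{i\ne j}h_i(p).$$
This lies in $[a,1]$, since $\theta+\sum_{i\ne j}h_i(p)$ is a convex combination of $\theta$ and bits. For each coordinate $\xi$ of $X$, we also add a reviewer whose score on every paper is $a+\beta\xi$. Let $\mathcal S$ be the resulting image of $X$.

If we drop the nonnegativity constraints of $X$, the image becomes an affine space. Intersecting it with the cube restores exactly those constraints, through the additional reviewers. Hence $\mathcal S$ is the truncation of a ball of radius $nm$ in this affine space, centered at any point of $\mathcal S$. It is therefore a truncated ellipsoid.

*One satisfiable formula.* Suppose that formula $j$ is the only satisfiable one. Take $i\ne j$ with $\lambda_i>0$, and label each vertex $s$ of $I_i$ independently from the distribution $x^i_{s,\cdot}/\lambda_i$. Since $x^i_{s',\sigma_e(\ell)}\ge x^i_{s,\ell}$, an edge $(s,s')$ is satisfied with probability at least $\sum_\ell(x^i_{s,\ell}/\lambda_i)^2$. By left-regularity and soundness,
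$$\mathbb E_p[h_i(p)^2]=\theta(1-\theta)\,\mathbb E_s\sum_\ell(x^i_{s,\ell})^2\le\beta\lambda_i^2 .$$
This also holds when $\lambda_i=0$. So for every $S\in\mathcal S$, the type $j$ scores differ from $v$ by at most $\sqrt\beta$ on average. Assigning only type $j$ reviewers gives $R_q\ge v-\eta$.

Now take the point of $X$ given by $\lambda_j=1$ and a satisfying labeling $\ell(\cdot)$ of $I_j$. Every type other than $j$ has score $u^\circ_p=a+(1-a)\chi_{\ell(s)}(p)$, and the utility vector $u^\circ$ has welfare $c_q(v)$. The additional reviewers have scores at most $u_p^\circ+\beta$.

If $A$ gives type $j$ at most a $2/t$ share of all reviews, its utilities are thus dominated by a vector within average distance $\beta+2/t$ of $u^\circ$. It follows that $R_q(A)<c_q(v)+\eta$.

*Deciding satisfiability.* Suppose an algorithm as in the theorem exists. Run it on this instance and delete the formula whose type receives the smallest share, which is at most $1/t$. If it returns no assignment within its time bound, delete any formula. By the preceding argument, we never delete the only satisfiable formula among the $t$.

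To decide a formula, maintain a list of its restrictions. Substitute both values of the next variable in every member, and then delete members as above until fewer than $t$ remain. The list contains a satisfiable member if and only if the original formula is satisfiable. Once all variables are set, we evaluate the members directly. Hence P = NP.

For a randomized algorithm, concavity gives $R_q(\mathbb E[A])\ge c_q(v)+\eta$, so type $j$ has expected share above $2/t$. Repeated runs estimate all expected shares to within $1/t$ with high probability. The same procedure then puts NP in BPP. ∎

**Proof of Theorem 6.** Pad $N$ to a perfect square, and suppose for now that $\|T\|\le1$.

*Encoding a tensor as a third moment.* Define a symmetric matrix $D$ by $z^\top Dz=\|T(\cdot,\cdot,z)\|_F^2/N$. Then $0\preceq D\preceq I$. Let $\xi,\zeta,\omega\in\{\pm1\}^N$ be independent, each drawn from a polynomial-size space of 4-wise independent uniform signs. Put
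$$b_T=N^{-1/2}\big(\xi,\ \zeta,\ N^{-1/2}T(\xi,\zeta,\cdot)+(I-D)^{1/2}\omega\big).$$
Then $|b_T|^2\le6$. For $x=(x_1,x_2,x_3)$, the variable $Y=\langle b_T,x\rangle$ satisfies
$$\mathbb EY=0,\quad\mathbb EY^2=\frac{|x|^2}N,\quad\mathbb EY^3=\frac{6\,T(x_1,x_2,x_3)}{N^2},\quad\mathbb EY^4\le\frac{81|x|^4}{N^2}.\tag{1}$$
Indeed, these moments agree with those under fully independent signs. In $Y^3$, only the product $\langle\xi,x_1\rangle\langle\zeta,x_2\rangle T(\xi,\zeta,x_3)$ is even in each of $\xi,\zeta,\omega$. The last bound is Bonami's inequality $\mathbb EY^4\le9^2(\mathbb EY^2)^2$ for degree two [17].

*The instance.* Fix a rational $\eta\le1/6$, and let $T'$ be a rank-one tensor of norm $1-2\eta$. Create one paper, in its own group, for each sample point of the independent pair $(b_T,b_{T'})$. There are $n$ reviewers, and all demands and loads are 1. Paper $p$ may use only reviewers $p$ and $p+1 \pmod n$. The fractional assignments are then the matrices $A_t$, for $t\in[0,1]$, with weight $t$ on every pair $(p,p)$ and $1-t$ on every pair $(p,p+1)$.

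For $|x|^2+|x'|^2\le1$, let
$$S_{p,p}=\tfrac12(1+\rho\langle b_T,x\rangle),\qquad S_{p,p+1}=\tfrac12(1+\rho\langle b_{T'},x'\rangle),$$
and let all other scores be $1/2$. For $\rho\le1/6$, this is an ellipsoid inside $[1/4,3/4]^{n\times m}$.

*Worst-case welfare.* For $|h|\le1/2$,
$$\psi(1+h)=h-\kappa_2h^2+\kappa_3h^3+O(h^4),\qquad\kappa_2=\tfrac{1-q}2,\quad\kappa_3=\tfrac{(1-q)(2-q)}6 .$$
Put $\alpha_2=\kappa_2\rho^2/N$, $\alpha_3=2\kappa_3\rho^3/(\sqrt3N^2)$, and $\ell_T(s)=\alpha_2s^2+\alpha_3\|T\|s^3$.

Second and third moments of independent centered variables add. Also, $-6T(x_1,x_2,x_3)$ has maximum $2\|T\|s^3/\sqrt3$ over $|x|=s$. By (1), the largest value of $-\psi(2W_q(A_t,S))$ with $|x|=s$ and $|x'|=s'$ is therefore $\ell_T(ts)+\ell_{T'}((1-t)s')$, up to $O(\rho^4/N^2)$. This expression is convex in $(s^2,s'^2)$, so
$$-\psi(2R_q(A_t))=\Lambda(t)\pm O(\rho^4/N^2),\qquad\Lambda(t)=\max\{\ell_T(t),\ell_{T'}(1-t)\}.\tag{2}$$
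Take $\rho$ to be a sufficiently small constant multiple of $\eta$. Then $\alpha_3\le\alpha_2$, and the error in (2) is below $\alpha_3\eta/1000$.

Suppose $\|T\|\ge\|T'\|+\eta$. Every $t\ge1/2$ has
$$\Lambda(t)\ge\ell_T(1/2)\ge\ell_{T'}(1/2)+\alpha_3\eta/8 .$$
On $[1/4,3/4]$, both $\ell_T$ and $\ell_{T'}$ have slopes between $\alpha_2/2$ and $5\alpha_2$. Thus $t_0=1/2-\alpha_3\eta/(80\alpha_2)$ satisfies $\Lambda(t_0)\le\ell_T(1/2)-\alpha_3\eta/160$.

A $(1+\varepsilon)$-approximation minimizes the left side of (2) to within $O(\varepsilon)$. For $\varepsilon=c\eta^4/N^2$, with $c$ a small constant, it must therefore have $t<1/2$. Symmetrically, if $\|T\|\le\|T'\|-\eta$, it must have $t>1/2$. Rounding $(I-D)^{1/2}$ to polynomially many bits changes each score by much less than $\varepsilon$ and preserves both conclusions.

*Approximating the norm.* An output $t\ge1/2$ certifies $\|T\|<1-\eta$, and an output $t<1/2$ certifies $\|T\|>1-3\eta$. Divide a nonzero input tensor by the sum of its absolute entries, so that $N^{-3}\le\|T\|\le1$. Keep dividing it by $1-\eta$ until the output has $t<1/2$. After $O(\eta^{-1}\log N)$ calls, we know its norm within a factor $1/(1-3\eta)$.

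An FPTAS for our problem would thus give one for the spectral norm, which is impossible unless P = NP [10]. For the second claim, take $\eta=1/6$, so that $\varepsilon=\Theta(N^{-2})$, and amplify each call by majority vote. This gives a 2-approximation in time $2^{O(N^{1-2\delta})}$ times a polynomial. ∎

### A.3 Approximation Inside the Cube

Let $k$ be a sufficiently large integer. We use three facts.

**(F1)** If $Y\sim\mathcal N(0,I/k)$ and $D=-D$, then $\Pr[Y-x\in D]\ge e^{-k|x|^2/2}\Pr[Y\in D]$. Indeed, the left side equals $e^{-k|x|^2/2}\,\mathbb E[\mathbf 1_D(Y)\cosh(k\langle x,Y\rangle)]$.

**(F2)** For symmetric $d\times d$ matrices $M_j$ and independent standard Gaussians $g_j$, we have $\mathbb E\|\sum_jg_jM_j\|\le\big(2\|\sum_jM_j^2\|\ln(2d)\big)^{1/2}$ [21, Theorem 4.1.1].

**(F3)** Let $x$ be an unknown unit vector in dimension at least $k^4$. Suppose we guess its coordinates along $O(k)$ adaptively chosen orthonormal directions, each uniformly among the multiples of $k^{-6}$ in $[-1,1]$. With probability $k^{-O(k)}$, the guesses are the *exact* coordinates of a unit vector $x'$ with $|x'-x|\le k^{-2}$.

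To see (F3), suppose every guess is the true coordinate rounded toward zero. Restore unit length by lengthening the component of $x$ orthogonal to the chosen directions, using any such direction if that component vanishes. Its squared length grows by $O(k^{-5})$, so its length grows by $O(k^{-5/2})$.

**Setup for Theorem 8.** The polynomial $P$ is 6-Lipschitz on the ball, and $C=\sum_iw_ib_ib_i^\top$ has trace at most 1. Projecting every $b_i$ onto the top $k^4$ eigenvectors of $C$ changes $P$ by at most $6/k^2$. After adding unused coordinates, we may assume that the dimension is $d=k^4+1$ and that the maximum $P^*$ is attained on the sphere.

Let $T=\sum_iw_i\gamma_ib_i^{\otimes3}$ and $H_y=\sum_iw_i(\beta_i+3\gamma_i\langle b_i,y\rangle)b_ib_i^\top$. Then
$$P(y\pm h)=P(y)+H_y(h,h)\pm\mathrm{odd}_y(h),\qquad\mathrm{odd}_y(h)=\langle\nabla P(y),h\rangle+T(h,h,h).$$
Let $V_0$ be the span of the top $k$ eigenvectors of $C$. For $|y|\le1$, for $h,h'\perp V_0$, and for any $h''$, Cauchy–Schwarz gives
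$$|H_y(h,h')|\le\frac{4|h||h'|}k,\qquad|T(h,h',h'')|\le\frac{|h||h'||h''|}k.\tag{3}$$

Call $(y,z)$ a *pair* if $z\perp V_0$, $z\perp y$, and $|y|^2+|z|^2=1$. Call it *$\tau$-good* if both $P(y+z)$ and $P(y-z)$ are at least $P^*-\tau$. The algorithm will know $y$ and $\tau$, but not $z$.

From $y$ we can compute $s=\sqrt{1-|y|^2}$ and $Z=(V_0+\mathrm{span}\,y)^\perp$. We can also compute the top eigenvalue $\lambda$ of $H_y$ restricted to $Z$, with a unit eigenvector $e\in Z$. The form
$$\Gamma(h,h')=\lambda\langle h,h'\rangle-H_y(h,h')$$
on $Z$ is positive semidefinite, has norm at most $8/k$, and satisfies $\Gamma(e,\cdot)=0$.

**Lemma 9 (Good Pairs).** *If $(y,z)$ is $\tau$-good, then:*

1. *one of the points $y\pm se$ has value at least $P^*-\tau$;*
2. *$\Gamma(z,z)\le\tau$;*
3. *$|\mathrm{odd}_y(h)|\le\tau+\Gamma(h,h)$ for every $h\in Z$ with $|h|=s$.*

*Proof.* Let $M=P(y)+\lambda s^2$. For $h\in Z$ with $|h|=s$, both $y\pm h$ are unit vectors, and
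$$P(y\pm h)=M-\Gamma(h,h)\pm\mathrm{odd}_y(h).$$
For $h=se$ the two values average to $M$, so $M\le P^*$. Averaging for $h=z$ gives $M-\Gamma(z,z)\ge P^*-\tau$. This proves the first two claims. For the third, $|\mathrm{odd}_y(h)|\le P^*-M+\Gamma(h,h)$. ∎

**Lemma 10 (Improving a Pair).** *Let $(y,z)$ be $\tau$-good, with $\tau\ge k^{-2}$ and $s\ge k^{-2}$, and let $x=y+z$. Given $y$ and $\tau$, a randomized procedure runs in time polynomial in $k$ and the input size and outputs $y'$. With probability $k^{-O(k)}$, there is a pair $(y',z')$ such that $x'=y'+z'$ satisfies*
$$|x'-x|\le k^{-2},\qquad P(y'-z')\ge P(x')-O\big(\sqrt{\tau\ln k}/k\big).$$

*Proof.* Equip $Z$ with the inner product
$$\langle h,h'\rangle_*=\langle h,h'\rangle/s^2+\Gamma(h,h')/\tau .$$
Then $|h|\le\|h\|_*$, and $\|z\|_*^2\le2$ by Lemma 9.

*Step 1: the cubic part is small.* Let
$$Z_1=\{h\in Z:\langle h,e\rangle=\langle\nabla P(y),h\rangle=T(h,e,e)=0\}.$$
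Take $h\in Z_1$ with $\|h\|_*\le1$. The vectors $h_\pm=h\pm\sqrt{s^2-|h|^2}\,e$ have length $s$ and satisfy $\Gamma(h_\pm,h_\pm)=\Gamma(h,h)\le\tau$. The values $\mathrm{odd}_y(h_\pm)$ average to $T(h,h,h)$. By Lemma 9, $|T(h,h,h)|\le2\tau$.

Let $\tilde b_i\in Z_1$ represent the functional $\langle b_i,\cdot\rangle$ in the $*$ inner product, so that $\|\tilde b_i\|_*\le1$. In this inner product, the restriction of $T$ to $Z_1$ is $\sum_iw_i\gamma_i\tilde b_i^{\otimes3}$. Its squared Frobenius norm is therefore
$$\sum_iw_i\gamma_i\,T(\tilde b_i,\tilde b_i,\tilde b_i)\le2\tau .$$
This is the trace of the quadratic form $h\mapsto\|T(h,\cdot,\cdot)\|_F^2$ on $(Z_1,*)$. Let $Z_2$ be the $*$-orthogonal complement in $Z_1$ of the top $k$ eigenvectors of this form. Then
$$\|T(h,\cdot,\cdot)\|_F^2\le2\tau\|h\|_*^2/k\qquad\text{for all }h\in Z_2.\tag{4}$$

*Step 2: guessing a proxy for $x$.* For $h\in Z_2$, let $\nu(h)$ be the operator norm of $T(h,\cdot,\cdot)$ on $(Z_2,*)$. Let $M_j$ be the slices of $T$ in an orthonormal basis of this space. By (4), $\|\sum_jM_j^2\|\le2\tau/k$.

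Sample $Y\sim\mathcal N(0,I/k)$ in $(Z_2,*)$, and set $\sigma=4\sqrt{\tau\ln(2d)}/k$. By (F2), $\mathbb E\,\nu(Y)\le\sigma/2$. Let $z_2$ be the $*$-orthogonal projection of $z$ onto $Z_2$. By Markov's inequality and (F1), we have $\nu(Y-z_2)\le\sigma$ with probability at least $e^{-k}/2$.

In that event, convex programming finds $\hat z\in Z_2$ with $\|\hat z\|_*\le2$ and $\nu(Y-\hat z)\le2\sigma$. The error $r=z_2-\hat z$ satisfies
$$r\in Z_2,\qquad\|r\|_*\le4,\qquad\nu(r)\le3\sigma.\tag{5}$$
Now $x-r=y+\hat z+(z-z_2)$. The last term has length at most 2 and lies in a known subspace of dimension at most $k+3$. Guessing it from a grid gives, with probability $k^{-O(k)}$, a known vector $\hat x$ with $|\hat x-(x-r)|\le k^{-2}$. In particular, $|\hat x|\le6$.

*Step 3: moving the midpoint.* Let $\Pi$ be the Euclidean projection onto $Z$. Define two computable vector fields by
$$\langle f_1(u),h\rangle=\Gamma(\Pi u,\Pi h),\qquad\langle f_2(u),h\rangle=\langle\nabla P(u),h\rangle+T(\hat x-u,\hat x-u,h).$$
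Suppose $u,u'$ lie in the unit ball, and both $u-u'$ and $h$ are orthogonal to $V_0$. By (3), each field satisfies
$$|\langle f(u)-f(u'),h\rangle|=O(|u-u'||h|/k).\tag{6}$$

Let $V_1$ be the Euclidean orthogonal complement of $Z_2$ in $\mathbb R^d$. It contains $V_0$ and $y$, and has dimension at most $2k+4$. For $j=1,\dots,k+2$, guess the projection $y_j$ of $x$ onto $V_j$, keeping all previously guessed coordinates. Then set
$$V_{j+1}=V_j+\mathrm{span}\{f_1(y_j),f_2(y_j)\}.$$
By (F3), with probability $k^{-O(k)}$ all the $y_j$ are exact projections of a single unit vector $x'$ with $|x'-x|\le k^{-2}$.

The increments $\Delta_j=y_{j+1}-y_j$ satisfy $\Delta_j\perp V_j$ and $\sum_j|\Delta_j|^2\le1$. Hence some $j\in\{2,\dots,k+1\}$ has $|\Delta_{j-1}||\Delta_j|\le1/k$. Guess this $j$, output $y'=y_j$, and let $z'=x'-y'$. Since $z'\perp V_j$, we have $z'\in Z_2$, and $(y',z')$ is a pair.

For either field, $f(y_j)\in V_{j+1}$ and $f(y_{j-1})\in V_j$. By (6),
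$$|\langle f(y'),z'\rangle|=|\langle f(y_j),\Delta_j\rangle|=|\langle f(y_j)-f(y_{j-1}),\Delta_j\rangle|=O(k^{-2}).\tag{7}$$

*Step 4: bounding the odd part.* We have $\Pi y'=z-z'+\Pi(x'-x)$. Applying (7) to $f_1$ gives
$$\Gamma(z',z')\le\Gamma(z,z')+O(k^{-2})\le\sqrt{\tau\,\Gamma(z',z')}+O(\tau),$$
so $\Gamma(z',z')=O(\tau)$. Also $|z'|\le|\Pi x'|\le s+k^{-2}\le2s$. Therefore $\|z'\|_*=O(1)$.

Finally, $\hat x-y'$ is within $2k^{-2}$ of $z'-r$, and
$$T(z',z',z')-T(z'-r,z'-r,z')=T(r,2z'-r,z').$$
By (5), and by (7) applied to $f_2$,
$$|\mathrm{odd}_{y'}(z')|\le|\langle f_2(y'),z'\rangle|+\nu(r)\,\|2z'-r\|_*\|z'\|_*+O(k^{-2})=O(\sigma).$$
Since $P(y'-z')=P(x')-2\,\mathrm{odd}_{y'}(z')$, the lemma follows. ∎

**Proof of Theorem 8.** Use (F3) to guess the projection of a unit maximizer onto $V_0$. By the Lipschitz bound, this gives a $\tau_0$-good pair with $\tau_0=12$.

Let $L=c\ln k/k^2$ for a large constant $c$, and let $\tau_{j+1}=\sqrt{L\tau_j}$. Then $\tau_j=L(12/L)^{2^{-j}}\ge L$, so $\tau_J\le2L$ for some $J=O(\log\log k)$.

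Apply Lemma 10 up to $J$ times, and suppose every application succeeds. The point $y+z$ stays within $(J+1)/k^2$ of the maximizer. For large $k$, its value therefore stays above $P^*-L/2$. For large $c$, the additional loss of the reflected point in round $j+1$ is at most $\tau_{j+1}/2$. By induction, the pair after $j$ rounds is $\tau_j$-good.

If $s<k^{-2}$ at any stage, output $y$. Otherwise, output the better of $y\pm se$ after round $J$. In both cases the value is at least $P^*-2L$, by the Lipschitz bound or by Lemma 9.

One run succeeds with probability $k^{-O(k\log\log k)}$. Take $k=\Theta\big(\sqrt{\ln(1/\varepsilon)/\varepsilon}\big)$, repeat the run $k^{O(k\log\log k)}$ times, and return the best point found in the ball. ∎

**Proof of Theorem 7.** By Lemma 2, it suffices to approximate the adversary for a fixed $A$. Assume $\varepsilon$ is sufficiently small, and in particular at most $1/24$. Write $u_i(x)=\mu_i(1+\langle b_i,x\rangle)$ for $|x|\le1$. Since utilities lie in $[a,1]$, we have $1-|b_i|\ge a$. After adding an unused coordinate, we may assume that a minimizer $x^*$ is a unit vector.

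*Step 1: passing to a well-scaled slice.* Write $b_i=-|b_i|n_i$ with $|n_i|=1$. On the sphere, define
$$f_i(x)=\sqrt{1+\langle b_i,x\rangle}=\sqrt{1-|b_i|+|b_i|\,|x-n_i|^2/2}.$$
This function is 1-Lipschitz, and it is at least $\max\{\sqrt a,|x-n_i|/2\}$. Let $n_j$ be the closest of the $n_i$ to $x^*$, at distance $r$. Then $\ell=\max\{\sqrt a,r/2\}$ is at most $f_i(x^*)$ for every $i$.

The angle between $x^*$ and $n_j$ is at most $2r\le4\ell$. Rotate $x^*$ toward $n_j$ until the angle first reaches a value
$$\phi\in\{0\}\cup\{\varepsilon\sqrt a\,(1+\varepsilon)^s:s=0,1,\dots\}.$$
The resulting point $x^\circ$ has moved by at most $4\varepsilon\ell$. Hence $f_i(x^\circ)\in(1\pm4\varepsilon)f_i(x^*)$ for all $i$, and the welfare at $x^\circ$ is at most $(1+4\varepsilon)^2R_q(A)$.

Consider the slice $\{x:|x|\le1,\ \langle x,n_j\rangle=\cos\phi\}$, which is a ball containing $x^\circ$. Every unit vector $x$ in it lies within $2r\le4\ell$ of $x^*$, so
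$$f_i(x)\le5f_i(x^*)\le6f_i(x^\circ).$$
The center of the slice is a midpoint of two such vectors. Its utilities $\mu_i'$ therefore satisfy $\mu_i'\le36\,u_i(x^\circ)$.

We try all choices of $(j,\phi)$. Their number is polynomial in $g$, $1/\varepsilon$, and $\log(1/a)$. Reparametrize the correct slice by the unit ball, so that $u_i(x)=\mu_i'(1+\langle b_i',x\rangle)$. Positivity gives $|b_i'|<1$, and we have shown that $1+\langle b_i',x^\circ\rangle\in[1/36,2]$. On the slice, welfare is a constant multiple of $\psi^{-1}(\Psi(x))$, where
$$\Psi(x)=\sum_iw_i\,\psi(1+\langle b_i',x\rangle),\qquad w_i=\frac{\pi_i(\mu_i')^q}{\sum_l\pi_l(\mu_l')^q}.$$

*Step 2: passing to a cubic.* Let $k=\lceil\varepsilon^{-1/2}\rceil$ and sample $Y\sim\mathcal N(0,I/k)$. We have $\mathbb E\sum_iw_i\langle b_i',Y\rangle^4\le3/k^2$. By Markov's inequality and (F1), with probability at least $e^{-k/2}/2$,
$$\sum_iw_i\langle b_i',Y-x^\circ\rangle^4\le6\varepsilon.\tag{8}$$
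Clip $1+\langle b_i',Y\rangle$ to $[1/36,2]$, and let $\psi_i$ be the cubic Taylor polynomial of $\psi$ at the clipped point. Its coefficients are $O(1)$. Put $Q(x)=\sum_iw_i\,\psi_i(1+\langle b_i',x\rangle)$.

For $u>0$ we have $\psi''''(u)=(q-1)(q-2)(q-3)u^{q-4}<0$. Taylor's theorem therefore gives $\Psi\le Q$ on the whole ball. Since $\psi''''$ is bounded on $[1/36,2]$, inequality (8) gives $Q(x^\circ)\le\Psi(x^\circ)+O(\varepsilon)$.

Apply Theorem 8 to a constant multiple of $Q(0)-Q$. Its output $\hat x$ satisfies
$$\Psi(\hat x)\le Q(\hat x)\le Q(x^\circ)+O(\varepsilon)\le\Psi(x^\circ)+O(\varepsilon).$$
Because $\psi^{-1}(\Psi(x^\circ))\in[1/36,2]$, the welfare at $\hat x$ is at most $1+O(\varepsilon)$ times the welfare at $x^\circ$.

Every candidate $\hat x$ gives a matrix in $\mathcal S$ whose welfare we can evaluate. We repeat Step 2 for $e^{k/2}$ times polynomially many trials and keep the candidate of least welfare. The failure probability is then small enough for all calls in Lemma 2. Rescaling $\varepsilon$ completes the proof. ∎
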